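# Belief Propagation for Min-cost Network Flow: Tight Lower Bounds under Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gamarnik, Shah and Wei proved that belief propagation (BP) solves min-cost network flow when the optimum is unique, and obtained an approximation scheme by perturbing the costs at random. Consider a network with $n$ nodes, $m$ arcs and independent costs in $[0,1]$ with densities at most $\phi$. The probability that BP needs more than $t$ iterations is known to be $O(n^2m\phi/t)$, while the best known lower bound is $\Omega(n\phi/t)$.

We close this gap. For all large $n$, all $m\ge 3n$ and all $\phi\ge1$, we construct an instance on which, with probability $\Omega(\min\{1,n^2m\phi/t\})$, none of the first $t$ estimates of BP is even a feasible flow. The capacities are polynomial, and parallel arcs are needed only when $m=\Omega(n^2)$.

A second construction gives lower bounds that hold under arbitrary damping. It shows that, in the worst case and for a fixed success probability, independent uniform noise is within a constant factor of the best bounded additive perturbation chosen independently of the costs. It also shows that the $\Theta(n^3m^2/\varepsilon)$ iterations in each BP call of the approximation scheme are necessary for the perturbation that the scheme uses.

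## 1 Introduction

Belief propagation is a general message-passing heuristic whose convergence on graphs with cycles is understood for only a few problems. Min-cost network flow ($\mathcal{MCF}$) is one of them. Gamarnik, Shah and Wei [6] showed that BP finds a unique optimum within $O(n+nL^*/\delta^*)$ iterations. Here $L^*$ is the largest cost of a simple path in the optimal residual network, and $\delta^*$ is the smallest cost of a cycle in it. They control $\delta^*$ by adding noise to the costs and extending the isolation lemma of [10] to flows.

For costs in $[0,1]$ and noise of width $1/\phi$, this analysis gives order $n^2m\phi$ iterations. It pays three separate factors:

- a factor $n$ for the cost of a path;
- a factor $n$ for the length of a cycle;
- a factor $m$ for the union bound in the isolation lemma.

There are two reasons to doubt that these losses can occur together. First, the cost of a cycle with $n$ random arcs fluctuates on the scale $\sqrt n/\phi$, so a long cycle is less likely to be nearly tied than a short one. Second, a nearly tied cycle need not slow BP down, since its messages interact with those of all the other cycles. We show that all three losses nevertheless occur in one network.

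### 1.1 Contributions

The following results hold for large $n$ and $m\ge3n$, with parallel arcs allowed in dense networks.

First, we determine the worst-case tail of the number of iterations under independent costs of density at most $\phi$. It is $\Theta(\min\{1,n^2m\phi/t\})$. The upper bound is due to Brunsch, Cornelissen, Manthey and Röglin [2], and Theorem 2.1 improves their lower bound by a factor $nm$. The theorem includes $\phi=1$, where all costs are uniform on $[0,1]$.

Second, we show that damping, asynchronous updates and correlated noise do not remove the bound (Theorem 2.2(a)). Take any additive perturbation with values in $[0,\sigma]$, where $\sigma\le1/100$. Its distribution may depend on the graph, the capacities and the demands, but not on the costs. For some cost vector, BP then needs $\Omega(n^2m/\sigma)$ iterations with probability $0.99$.

Third, we treat the procedure APRXMT of [6], which rounds the costs before perturbing them. Its iteration count is optimal for that perturbation up to a constant factor (Theorem 2.2(b)). When $m$ and $1/\varepsilon$ are polynomial in $n$, early restarts save at most a factor $O(\log^3n)$ (Corollary 2.3).

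The main ingredient is a network that cancels its own noise. Its cheapest augmenting route has $\Omega(n)$ random arcs but total cost $O(1)$, with constant probability.

### 1.2 Prior work on BP

Bayati, Shah and Sharma [1] proved that BP solves bipartite weighted matching when the optimum is unique. Holldack [8] showed that their bound is tight in the worst case, using a long cycle with precisely tuned weights. Noise destroys such tuning. Salez and Shah [11] showed that a bounded number of iterations suffices to approximate a random assignment problem.

The closest work is [2]. Its Theorem 4.4 states that, for integer capacities and demands and independent costs with densities $[0,1]\to[0,\phi]$, the number $\tau$ of iterations until convergence satisfies

$$\mathbb P(\tau\ge t)=O(n^2m\phi/t).\tag{1.1}$$

The same paper proves the lower bound $\Omega(n\phi/t)$ and notes the remaining gap of order $nm$.

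### 1.3 Prior work on hard flow networks

Our nested networks with doubling flow values follow Zadeh's example [12]. Brunsch et al. [3] and Cornelissen and Manthey [4] combined such nesting with a bipartite graph of unit arcs. They obtained smoothed lower bounds for successive shortest paths and for the network simplex method. In those works the nesting creates many augmentations. We use it, with paths of geometrically decreasing lengths, to shrink the cost of a single long route. The cancellation resembles differencing in number partitioning [9].

Our construction also produces an optimum that is unusually sensitive to simultaneous changes of the costs. Friedlander [5] studies this kind of stability for randomly perturbed $0/1$ problems.

### 1.4 Organization

Section 2 defines BP and states the results. Section 3 gives a monotone encoding of the messages. Section 4 constructs the network with a long, nearly tied cycle. Section 5 proves the tail bound, and Section 6 treats damping and the approximation scheme. Section 7 discusses what remains open.

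## 2 BP Algorithm for Min-Cost Network Flow

A *network* is a loopless directed graph $G=(V,E)$ with finite positive integer capacities $u_e$ and integer supplies $b_v$. A negative supply is a demand. A flow $x$ is *feasible* if $0\le x_e\le u_e$ and the net outflow at each node $v$ is $b_v$. The problem $\mathcal{MCF}$ is to minimize $c^Tx$ over feasible flows. All our networks have feasible flows and minimum degree at least two.

Each arc $e=(v,w)$ gives two *darts*:

- The forward dart $a$ goes from $v$ to $w$. It has flow $x_a=x_e$, cost $c_a=c_e$ and range $I_a=[0,u_e]$.
- The backward dart goes from $w$ to $v$. It has flow $-x_e$, cost $-c_e$ and range $[-u_e,0]$.

Write $\bar a$ for the reverse of a dart $a$. If $a$ has head $w$, its set of *successors* $S(a)$ consists of the darts leaving $w$ other than $\bar a$. Conservation at $w$ reads

$$x_a=\sum_{a'\in S(a)}x_{a'}-b_w.\tag{2.1}$$

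BP maintains a function $F_a^t$ for each dart, equal to $+\infty$ outside $I_a$. On $I_a$ it sets $F_a^1=0$ and

$$F_a^{t+1}(z)=\min\Big\{\sum_{a'\in S(a)}\big(c_{a'}z_{a'}+F_{a'}^t(z_{a'})\big):\ \sum_{a'\in S(a)}z_{a'}=z+b_w\Big\}.\tag{2.2}$$

The *belief* at iteration $t$ is

$$B_a^t(z)=c_az+F_a^t(z)+F_{\bar a}^t(-z).$$

An *estimate* $\hat x^t$ chooses a minimizer of the belief on each arc. This is the algorithm of [6], whose message from the arc to the tail of $a$ is $c_az+F_a^t(z)$. Multiplying all costs by a positive number does not change the estimates.

In a *damped run*, $F_a^{t+1}$ is $\gamma F_a^t$ plus $1-\gamma$ times the right side of (2.2). A term of weight zero is omitted. The coefficient $\gamma\in[0,1]$ may be chosen separately for each dart and iteration, with full knowledge of the instance. Taking $\gamma=1$ skips an update, so asynchronous schedules are included.

Let $T$ be the first iteration at which some estimate is a feasible flow. Then $\tau\ge T$, however ties are broken. In the statements below, $\kappa\in(0,1)$ and $n_*$ are absolute constants.

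**Theorem 2.1.** *Let $n\ge n_*$, $m\ge3n$ and $\phi\ge1$. There is a network with $n$ nodes, $m$ arcs and independent costs, each uniform on $[0,1/\phi]$ or on $[1-1/\phi,1]$, on which undamped BP satisfies*

$$\mathbb P(T>t)\ \ge\ \kappa\min\Big\{1,\frac{n^2m\phi}{t}\Big\}\qquad\text{for all }t\ge1.$$

*Its capacities are $O(n^3m^2)$, and its graph is simple if $m\le\kappa n^2$.*

On a network with $n$ nodes and $m$ arcs, the procedure APRXMT of [6, Algorithm 3] uses the costs

$$\bar c_e=4m\Big\lfloor\frac{4mn\,c_e}{\varepsilon c_{\max}}\Big\rfloor+p_e,\tag{2.3}$$

where the $p_e$ are independent and uniform on $\{1,\dots,4m\}$. It runs BP for $2\bar c_{\max}n^2=\Theta(n^3m^2/\varepsilon)$ iterations.

**Theorem 2.2.** *Let $0<\eta\le1/2$, $n\ge n_*\ln(1/\eta)$ and $m\ge3n$.*

*(a) For each $0<\sigma\le1/100$ there is a network with the following property. For every distribution of $\xi\in[0,\sigma]^E$ there is a cost vector $c\in[0,1]^E$ such that, with probability at least $1-\eta$, every damped run on $c+\xi$ has*

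$$T>\frac{\kappa n^2m}{\sigma\ln^3(1/\eta)}.$$

*(b) For each $0<\varepsilon\le1$ there is a network with costs in $\{0,1\}$ such that, with probability at least $1-\eta$, every damped run on the costs drawn by APRXMT has*

$$T>\frac{\kappa n^3m^2}{\varepsilon\ln^3(1/\eta)}.$$

*These networks have between $n/2$ and $n$ nodes and between $m/4$ and $m$ arcs. Their capacities are polynomial in $m$ and in $1/\sigma$ or $1/\varepsilon$, respectively. Their graphs are simple if $m\le\kappa n^2/\ln(1/\eta)$.*

For fixed $\eta$, part (a) is matched by undamped BP with independent uniform noise, by (1.1).

The delay in part (b) does not rely on ties. By [6, Theorem 7.1], the costs (2.3) give a unique optimum with probability at least $1/2$. So for $\eta=1/4$, the optimum is unique and BP is slow with probability at least $1/4$.

**Corollary 2.3.** *Let $n$ be large, and let $m\ge3n$ and $1/\varepsilon\ge1$ be bounded by a fixed polynomial in $n$. There is an instance with $\Theta(n)$ nodes and $\Theta(m)$ arcs on which the following holds. Suppose a procedure repeatedly draws independent costs as in APRXMT and starts a damped run on each draw, stopping each run whenever it likes. With probability at least $1/2$, it performs $\Omega(n^3m^2/(\varepsilon\ln^3n))$ iterations before obtaining a feasible estimate.*

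## 3 Encoding Messages by Their Responses

By induction, each $F_a^t$ is convex and piecewise linear on a compact interval. This interval contains $x_a$ for every feasible flow $x$. Define the *response* of $a$ to a price $\lambda$ by

$$Z_a^t(\lambda)=\text{the largest minimizer of }F_a^t(z)-\lambda z.$$

The response lies in $I_a$ and is nondecreasing in $\lambda$. Initially,

$$Z_a^1(\lambda)=\max I_a\ \text{ for }\lambda\ge0,\qquad Z_a^1(\lambda)=\min I_a\ \text{ for }\lambda<0.\tag{3.1}$$

Write $[z]_a$ for the point of $I_a$ nearest to $z$.

**Lemma 3.1.** *If $a$ has head $w$, an undamped update gives*

$$Z_a^{t+1}(\lambda)=\Big[\sum_{a'\in S(a)}Z_{a'}^t(\lambda-c_{a'})-b_w\Big]_a.\tag{3.2}$$

*After a damped update, $Z_a^{t+1}(\lambda)$ lies between $Z_a^t(\lambda)$ and the right side of (3.2).*

*Proof.* Subtract $\lambda z$ from (2.2) and drop the restriction $z\in I_a$. Minimization over $z$ then separates over the successors, so the largest minimizer is the expression inside the brackets. Restricting a convex function to an interval that meets its domain moves its largest minimizer to the nearest point of that interval. This proves (3.2).

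For damping, consider two convex functions with largest minimizers $p\le q$. Let $r$ be the largest minimizer of a combination with positive weights. If $r>q$, both functions are finite and strictly smaller at $q$ than at $r$. If $r<p$, both are finite and no larger at $p$ than at $r$. Either case contradicts the choice of $r$. ∎

**Lemma 3.2.** *Suppose $Z_a^t(\lambda)\ge\zeta$, $Z_{\bar a}^t(\lambda')\le-\zeta$ and $\lambda'>\lambda+c_a$. Then every estimate has $\hat x_a^t\ge\zeta$.*

*Proof.* Let $z<\zeta$ have finite belief. By convexity,

$$F_a^t(\zeta)\le F_a^t(z)+\lambda(\zeta-z),\qquad F_{\bar a}^t(-\zeta)\le F_{\bar a}^t(-z)-\lambda'(\zeta-z).$$

Hence $B_a^t(\zeta)\le B_a^t(z)+(c_a+\lambda-\lambda')(\zeta-z)<B_a^t(z)$. ∎

We use the standard notion of approximate optimality, as in [7]. A dart $a$ is *residual* for a flow $y$ if $y_a<\max I_a$. Given a potential $\pi:V\to\mathbb R$ and a dart $a$ from $v$ to $w$, put $c_a^\pi=c_a+\pi(w)-\pi(v)$. A feasible flow $y$ is *$\mu$-optimal with respect to $\pi$* if $c_a^\pi\ge-\mu$ for all residual darts. Equivalently, $c_a^\pi\le\mu$ whenever $y_a>\min I_a$.

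**Lemma 3.3.** *Let $y$ be $\mu$-optimal with respect to $\pi$ in a network $K$, and run BP on any network containing the arcs of $K$. Let $a$ be a dart of $K$ from $v$ to $w$.*

*(i) If $\zeta\le y_a$ and $Z_a^t(\pi(w)+\lambda)\ge\zeta$, then $Z_a^t(\pi(v)+\lambda+\mu-c_a)\ge\zeta$.*

*(ii) If $\zeta\ge y_a$ and $Z_a^t(\pi(w)+\lambda)\le\zeta$, then $Z_a^t(\pi(v)+\lambda-\mu-c_a)\le\zeta$.*

*Proof.* Part (i) is immediate if $y_a=\min I_a$. Otherwise $\pi(v)+\mu-c_a\ge\pi(w)$, and monotonicity applies. Part (ii) is immediate if $y_a=\max I_a$. Otherwise $\pi(v)-\mu-c_a\le\pi(w)$, and monotonicity applies again. ∎

Thus the price at which the messages support a $\mu$-optimal flow moves by at most $\mu$ per iteration. We next construct two distinct flows for which $\mu$ is very small.

## 4 A Long, Nearly Tied Cycle under Random Costs

In this section $c_e=\xi_e+U_e$, with independent $U_e$, in one of two models.

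- *Continuous model.* Each $U_e$ is uniform on $(0,1]$, and the $\xi_e\in[0,1/100]$ are arbitrary fixed numbers.
- *Discrete model.* Each $U_e$ is uniform on $\{1/M,2/M,\dots,1\}$, and $\xi=0$.

For an integer $h$, call $\delta$ *admissible* if $0<\delta\le1/(4h)$ and, in the discrete model, $\delta$ is a multiple of $1/M$. In that model this forces $M\ge4h$.

**Theorem 4.1.** *There is an absolute constant $\kappa_0>0$ such that, for all sufficiently large $n_0$ and all $h\ge n_0$, there is a bipartite network $K$ with a distinguished node $s$ and the following properties.*

*It has at most $n_0$ nodes, between $h$ and $h+n_0$ arcs, and capacities at most $n_0^2h$. Its graph is simple if $h\le\lfloor n_0/4\rfloor^2$. In either model and for every admissible $\delta$, the following hold together with probability at least $\kappa_0h\delta$:*

1. *The optimum $x^*$ is unique.*
2. *Pushing one unit from $x^*$ around some simple cycle $C$ of darts through $s$ gives a feasible flow $y\ne x^*$.*
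3. *Both flows are $(15\delta/n_0)$-optimal with respect to one potential $\pi$ with $|\pi(v)|\le n_0$ for all $v$.*

We call $K$ the *core*, and say that it is *nearly tied* when 1–3 hold.

### 4.1 The construction

Let $R\ge20$ be an even constant, to be fixed in Lemma 4.2. Let $k$ be the largest integer with $R(3/2)^k\le n_0/10$. For $0\le j\le k$, let $\ell_j$ be the least even integer that is at least $R(3/2)^{k-j}$. Then

$$\ell_0\ge n_0/15,\qquad \ell_{j-1}\le1.6\,\ell_j,\qquad \ell_k=R,\qquad \sum_j\ell_j\le0.3n_0+2(k+1).$$

The graph $H_0$ is a directed path $P_0$ with $\ell_0$ arcs from $s_0$ to $d_0$. To form $H_j$ from $H_{j-1}$, add nodes $s_j,r_j$ and the four arcs

$$e_j^1=(s_j,s_{j-1}),\quad e_j^2=(s_j,d_{j-1}),\quad e_j^3=(s_{j-1},r_j),\quad e_j^4=(d_{j-1},r_j).$$

Then add a directed path $P_j$ with $\ell_j$ arcs from $r_j$ to a new node $d_j$.

Put $s=s_k$, and complete $H_k$ to $K$ by adding:

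- a directed path $P^+$ with $2R$ arcs from $d_k$ to a new node $d$;
- a directed path $P^-$ with $2R-1$ arcs from $s$ to a new node $o$;
- sets $X,Y$ of $\lfloor n_0/4\rfloor$ new nodes each, with an arc from $o$ to every node of $X$ and from every node of $Y$ to $d$;
- $h$ *test arcs* from $X$ to $Y$ that meet every node of $X\cup Y$, with no parallel arcs if $h\le|X||Y|$.

Test arcs have capacity $1$, and all other arcs have capacity $2^kh\le n_0^2h$. Node $s$ supplies $h$ units and node $d$ demands $h$ units. For $j<k$, node $s_j$ supplies $W_j=2^{k-1-j}h$ units and node $d_j$ demands $W_j$ units. All other supplies are zero.

The number of nodes and the number of non-test arcs do not depend on $h$. Both are at most $0.8n_0+O(\log n_0)\le n_0$. Each $H_j$ is bipartite with $s_j$ and $d_j$ on the same side. Since $P^+$ and every route from $s$ to $d$ through a test arc have even length, $K$ is bipartite.

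### 4.2 Cancellation of the noise

Write $c_j^i$ for the cost of $e_j^i$. Define $\theta_0=c(P_0)$ and

$$\theta_j=c(P_j)+\min\{c_j^1+\theta_{j-1},\,c_j^2\}+\min\{c_j^3-\theta_{j-1},\,c_j^4\}.\tag{4.1}$$

Section 4.3 shows that $\theta_j$ is the marginal cost of sending flow through $H_j$. When $|\theta_{j-1}|$ is large, the cheapest route crosses $H_{j-1}$ in whichever direction has negative cost. This reflects the accumulated cost about zero, and $P_j$ then recenters it in a smaller interval.

Let $\mathcal E$ be the event that $0.4\ell_j\le c(P_j)\le0.6\ell_j$ and $|\theta_j|\ge3$ for all $j$.

**Lemma 4.2.** *If $R$ is a sufficiently large absolute constant, then $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$ we have $|\theta_j|\le0.6\ell_j$ for all $j$.*

*Proof.* Each cost lies in $[0,1.01]$, has mean in $[0.5,0.51]$, and has variance in $[1/13,1/12]$. By Chebyshev's inequality, the condition on $c(P_j)$ fails with probability $O(1/\ell_j)$.

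By the Berry–Esseen theorem, $c(P_j)$ lies in any given interval of length $6$ with probability $O(\ell_j^{-1/2})$. The other terms of (4.1) are independent of $c(P_j)$. Hence $\mathbb P(|\theta_j|<3)=O(\ell_j^{-1/2})$.

Summing the geometric series gives $\mathbb P(\mathcal E^c)=O(R^{-1/2})$, with an absolute constant. Fix $R$ so that this is at most $1/2$.

On $\mathcal E$ the claimed bound holds for $j=0$. For $j\ge1$, the inequality $|\theta_{j-1}|\ge3$ turns (4.1) into

$$\theta_j=c(P_j)-|\theta_{j-1}|+\omega_j,\qquad 0\le\omega_j\le2.02.$$

Thus $\theta_j\le0.6\ell_j$. By induction, $\theta_j\ge0.4\ell_j-0.6\cdot1.6\,\ell_j>-0.6\ell_j$. ∎

### 4.3 The two best flows

Assume $\mathcal E$. At level $j$, call $e_j^1,e_j^4$ *bad* if $\theta_{j-1}>0$, and call $e_j^2,e_j^3$ bad otherwise. For a test arc $e=(v,w)$, define its threshold

$$\psi_e=\theta_k+c(P^+)-c(P^-)-c_{(o,v)}-c_{(w,d)}.\tag{4.2}$$

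**Lemma 4.3.** *On $\mathcal E$, any values in $[0,1]$ on the test arcs extend uniquely to a feasible flow that vanishes on the bad arcs. Moreover, there are coefficients $g_e>1$ such that every feasible flow satisfies*

$$c^Tx=\text{const}+\sum_{e\text{ test}}(c_e-\psi_e)x_e+\sum_{e\text{ bad}}g_ex_e.\tag{4.3}$$

*Proof.* Let $f_j$ be the flow on $P_j$. The test arcs determine all flows outside $H_k$, and

$$f_k=h-\sum_{e\text{ test}}x_e\in[0,h].$$

The nodes of $H_{j-1}$ have total supply zero. Hence the flows on $e_j^1,\dots,e_j^4$ have the form $p_j,\ f_j-p_j,\ q_j,\ f_j-q_j$, with $p_j,q_j\in[0,f_j]$. Conservation then amounts to

$$f_{j-1}=W_{j-1}+p_j-q_j.\tag{4.4}$$

If $0\le f_j\le2^{k-j}h=W_{j-1}$, every such choice of $p_j,q_j$ gives $0\le f_{j-1}\le2^{k-j+1}h$. So every sequence of choices is feasible. Requiring zero flow on the bad arcs determines each choice, which proves the first claim.

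We now show by induction that the cost inside $H_j$ is a constant plus $\theta_jf_j$ plus the terms $g_ex_e$ for its bad arcs. This is clear for $H_0$. By (4.4), the cost inside $H_j$, apart from a constant and the bad-arc terms of $H_{j-1}$, is

$$c(P_j)f_j+\big[(c_j^1+\theta_{j-1})p_j+c_j^2(f_j-p_j)\big]+\big[(c_j^3-\theta_{j-1})q_j+c_j^4(f_j-q_j)\big].$$

In each bracket the larger coefficient belongs to the bad arc, and it exceeds the smaller one by at least $3-1.01>1$. Together with (4.1), this completes the induction. Adding the costs outside $H_k$ and substituting for $f_k$ gives (4.3). ∎

*Proof of Theorem 4.1.* Fix a test arc $e$, and condition on costs in $H_k$ for which $\mathcal E$ holds. Then $|\theta_k|\le0.6R$.

There are $4R+1$ other costs in (4.2). Put $\omega=(1-\theta_k)/(4R+1)$, so that $|\omega|\le1/4$. If the $2R$ costs with a plus sign equal $1/2+\omega$ and the rest equal $1/2-\omega$, then $\psi_e=1/2$. In both models, each cost is within $1/(16R+4)$ of this target with probability at least $1/(16R+4)$, since $n_0$ is large. Consequently

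$$\mathbb P\big(\mathcal E\text{ and }\psi_e\in[1/4,3/4]\big)\ge\kappa_1:=\tfrac12(16R+4)^{-(4R+1)}.$$

Let $\mathcal E_e$ be the event that $\mathcal E$ holds, that $0<|c_e-\psi_e|\le\delta$, and that $|c_{e'}-\psi_{e'}|>\delta$ for all other test arcs $e'$.

Condition on all non-test costs, which fixes the thresholds. If $\psi_e\in[1/4,3/4]$, the condition on $e$ has probability $2\delta$. Each other test arc independently violates its condition with probability at most $3\delta$. Therefore

$$\mathbb P(\mathcal E_e)\ge\kappa_1\cdot2\delta\,(1-3h\delta)\ge\kappa_1\delta/2.$$

The events $\mathcal E_e$ are disjoint. So one of them occurs with probability at least $\kappa_0h\delta$, where $\kappa_0=\kappa_1/2$.

Suppose $\mathcal E_e$ occurs. By Lemma 4.3 the optimum $x^*$ is unique. It vanishes on the bad arcs and saturates exactly the test arcs whose costs are below their thresholds. Let $y$ be obtained by flipping the value on $e$ between $0$ and $1$ while keeping the bad arcs empty. Then $y$ costs at most $\delta$ more than $x^*$. By (4.3), every other integer feasible flow exceeds the optimal cost by more than $\delta$.

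Inside $H_j$, the difference $y-x^*$ is, up to sign, a unit flow along a simple path from $s_j$ to $d_j$. This follows by induction: the path enters $H_{j-1}$ at one terminal, crosses it, leaves at the other terminal, and follows $P_j$. In particular it contains all of $P_0$. With $P^+$ and the route through $e$, it forms a simple cycle $C$ through $s$, which we orient so that $y=x^*+C$. Its mean cost $\mu=c(C)/|C|$ satisfies

$$0<\mu\le\delta/\ell_0\le15\delta/n_0.$$

Pushing one unit around a simple residual cycle of $y$ gives an integer feasible flow. So the only such cycle of negative cost is the reverse of $C$, whose mean cost is $-\mu$. The lengths $c_a+\mu$ therefore have no negative residual cycle.

Define $\pi(v)$ to be $n_0$ plus the minimum length of a residual walk starting at $v$, where the empty walk is allowed. Then $|\pi(v)|\le n_0$, and $y$ is $\mu$-optimal with respect to $\pi$.

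Each dart of $C$ has $c_a^\pi\le\mu$, and these reduced costs sum to $\mu|C|$. Hence they all equal $\mu$. Since $x^*$ agrees with $y$ off $C$, it too is $\mu$-optimal with respect to $\pi$. ∎

## 5 Proof of the Tail Bound

We attach two expensive lines to the core. Their flows are forced, but BP learns this only when information arrives from their far ends. Until then they drive the two sides of the core to very different prices. The core is bipartite, so this discrepancy then alternates between the sides and decays by at most $2\mu$ per iteration.

### 5.1 The network

Put $n_0=\lfloor n/50\rfloor$ and $L=\lfloor n/5\rfloor$. Take a core $K$ with sides $V_0,V_1$, and let $Q$ be twice the sum of its capacities. Add:

- two *lines* $\alpha_L\to\dots\to\alpha_0$ and $\beta_0\to\dots\to\beta_L$, with capacities $n_0Q$;
- *connectors* $(v,\alpha_0)$ for $v\in V_0$ and $(\beta_0,w)$ for $w\in V_1$, with capacities $Q$;
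- a directed path $P$ from $\alpha_L$ to $\beta_L$ with unit capacities, long enough to bring the number of nodes to $n$.

The path $P$ has at least $2L+1$ arcs. The new nonzero supplies are

$$b_{\alpha_L}=-b_{\beta_L}=n_0Q+1,\qquad b_{\beta_0}=-b_{\alpha_0}=n_0Q.$$

There are at most $n+2n_0$ non-test arcs. Choose $h$ so that the total number of arcs is $m$. Then $m/2\le h\le m$, and the claims about capacities and simplicity in Theorem 2.1 follow.

Every feasible flow saturates both lines and $P$. It therefore vanishes on the connectors and restricts to a feasible flow of $K$.

Give each line arc the cost $\phi-1+U_e$ and every other arc the cost $U_e$, where the $U_e$ are independent and uniform on $(0,1]$. Division by $\phi$ gives the distributions in Theorem 2.1. Let $\Gamma$ be the smaller of the total costs of the two lines.

### 5.2 The effect of the lines

**Lemma 5.1.** *For $t\ge L+2$, each connector dart leaving the core has response identically zero. At iteration $L+2$, each dart $a$ of the core satisfies:*

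- *$Z_a^{L+2}(\lambda)=\max I_a$ if its head is in $V_0$ and $\lambda\ge2-\Gamma$;*
- *$Z_a^{L+2}(\lambda)=\min I_a$ if its head is in $V_1$ and $\lambda\le\Gamma-2$.*

*Proof.* Let $a_i$ be the dart from $\alpha_{i-1}$ to $\alpha_i$, whose range is $[-n_0Q,0]$. By (3.1), $Z_{a_L}^1(\lambda)=0$ for $\lambda\ge0$. By (3.2), $Z_{a_L}^t\equiv-n_0Q$ for $t\ge2$. Applying (3.2) along the line gives

$$Z_{a_1}^L(\lambda-c_{a_1})=0\ \text{ for }\lambda\ge-\Gamma,\qquad Z_{a_1}^t\equiv-n_0Q\ \text{ for }t\ge L+1.$$

Consider the dart from $v\in V_0$ to $\alpha_0$. Its successors are $a_1$ and at most $n_0-1$ darts with range $[-Q,0]$. Since $b_{\alpha_0}=-n_0Q$, its response at iteration $L+1$ is $Q$ for $\lambda\ge-\Gamma$. At later iterations its response is identically zero.

Now let $a_i'$ be the dart from $\beta_{i-1}$ to $\beta_i$, whose range is $[0,n_0Q]$. The same steps give

$$Z_{a_1'}^L(\lambda-c_{a_1'})=0\ \text{ for }\lambda<\Gamma,\qquad Z_{a_1'}^t\equiv n_0Q\ \text{ for }t\ge L+1.$$

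So the dart from $w\in V_1$ to $\beta_0$ has response $-Q$ at iteration $L+1$ for $\lambda<\Gamma$. Its response is identically zero afterwards.

Finally, apply (3.2) to a core dart at iteration $L+2$. Connector costs are at most $1$, so at the stated prices the connector contributes $Q$ or $-Q$, respectively. The capacities of the core arcs at the head sum to at most $Q/2$, and the supply there has absolute value at most $Q/2$. The connector therefore drives the response to the stated endpoint. ∎

**Lemma 5.2.** *Suppose $K$ has two distinct flows that are $\mu$-optimal with respect to a potential $\pi$ with $|\pi|\le n_0$, where $\mu>0$. Put $\Lambda=\Gamma-n_0-2$. Then $T>\Lambda/\mu$.*

*Proof.* For $t\le L+1$, the belief on the $(L+1)$st arc of $P$ involves conservation only at interior nodes of $P$. It is a positive multiple of $z$ on $[0,1]$. The estimate on that arc is thus zero, which is infeasible.

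From iteration $L+2$ on, Lemma 5.1 shows that the core responses obey (3.2) for $K$ alone. Let $y$ be either of the two flows. We claim that for every $i\ge0$ and every core dart $a$ with head $w$,

$$\begin{aligned}
Z_a^{L+2+i}\big(\pi(w)-\Lambda+i\mu\big)&\ge y_a&&\text{if }w\in V_{i\bmod2},\\
Z_a^{L+2+i}\big(\pi(w)+\Lambda-i\mu\big)&\le y_a&&\text{otherwise.}
\end{aligned}\tag{5.1}$$

The case $i=0$ follows from Lemma 5.1. For the inductive step, the core successors of $a$ all have their heads on the side opposite to $w$. Apply Lemma 3.3 to each successor $a'$ with $\zeta=y_{a'}$, and sum using (3.2) and (2.1).

Now let $t=L+2+i\le\Lambda/\mu$, and let $a$ be a core dart with head in $V_{i\bmod2}$. If $y_a>\min I_a$, then $c_a^\pi\le\mu$. The prices $\lambda,\lambda'$ that (5.1) assigns to $a,\bar a$ then satisfy

$$\lambda'-\lambda-c_a=2\Lambda-2i\mu-c_a^\pi\ge2\Lambda-(2i+1)\mu>0.$$

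Lemma 3.2 gives $\hat x_a^t\ge y_a$. This inequality is trivial if $y_a=\min I_a$.

The sum of the flows on the core darts entering one side is the same for all feasible flows. So a feasible estimate must satisfy all these inequalities with equality, and hence agree with $y$ on $K$. This cannot hold for both choices of $y$. ∎

*Proof of Theorem 2.1.* By Chebyshev's inequality, $\Gamma\ge L(\phi-1)+0.4L\ge0.4L\phi$ with probability at least $1/2$. This event is independent of the core. Since $n_0\le L/10$, it implies $\Lambda\ge L\phi/4$ for large $n$.

Let $\delta$ be admissible. By Theorem 4.1 and Lemma 5.2, with probability at least $\kappa_0h\delta/2$ we have

$$T>\frac{L\phi}{4}\cdot\frac{n_0}{15\delta}\ge\frac{\kappa_2n^2\phi}{\delta},$$

where $\kappa_2>0$ is absolute. Take $\delta=\min\{1/(4h),\ \kappa_2n^2\phi/t\}$ and use $h\ge m/2$. ∎

## 6 Damping and the Approximation Scheme

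Section 5 relies on an oscillation, which damping may destroy. We now use two cores joined by expensive paths that must carry one unit of flow. For a long time, the messages indicate that the first core can absorb this unit cheaply and that the second can produce it cheaply. So BP leaves the paths empty.

### 6.1 A block that resists damping

Let $n_0$ be large, $h\ge n_0$ and $\phi\ge1$. Put

$$L=10n_0,\qquad \mu=\frac{4}{hn_0},\qquad T_0=\Big\lfloor\frac{n_0^2h\phi}{4}\Big\rfloor,\qquad J=2T_0+1.$$

A *block* consists of two copies $K',K''$ of the core, with all capacities and supplies multiplied by $J$. Join their distinguished nodes $s',s''$ by two internally disjoint directed paths from $s'$ to $s''$. Each path has $2L+1$ arcs of capacity $1$. Add $1$ to the supply of $s'$ and subtract $1$ from that of $s''$.

Core arcs have costs $\xi_e+U_e$ and path arcs have costs $\phi-1+\xi_e+U_e$, in either model of Section 4. In the discrete model assume $M\ge8h$.

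**Lemma 6.1.** *There is an absolute constant $\kappa_3>0$ such that, with probability at least $\kappa_3$, every damped run on the block has $T>T_0$.*

*Proof.* Choose an admissible $\delta\ge1/(8h)$, and note that $15\delta/n_0\le\mu$. Consider the event that both cores are nearly tied, and that on each path the first $L$ arcs and the last $L$ arcs each cost at least $0.4L\phi=4n_0\phi$. By Theorem 4.1, Chebyshev's inequality and independence, it has probability at least $\kappa_3=\frac12(\kappa_0/8)^2$. Assume that it holds.

Put $\lambda_t=n_0+t\mu$ and $\Lambda=3n_0\phi$. Then $n_0+\lambda_t\le\Lambda$ for $t\le T_0$.

*Step 1: the first core.* Let $x^*,y,C,\pi$ be given by Theorem 4.1 for $K'$. The flows $Jx^*$ and $Jy$ are $\mu$-optimal in the scaled core. Define

$$\Delta_a^t=\begin{cases}J-t&\text{if }a\in C,\\-t&\text{if }\bar a\in C,\\0&\text{otherwise.}\end{cases}$$

We claim that for $1\le t\le T_0$ and every dart $a$ of $K'$ with head $w$,

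$$Z_a^t\big(\pi(w)+\lambda_t\big)\ge Jx_a^*+\Delta_a^t.\tag{6.1}$$

The right side is at most $\max\{Jx_a^*,Jy_a\}\le\max I_a$. So (3.1) proves the case $t=1$.

Assume (6.1) at an iteration $t<T_0$. Apply Lemma 3.3(i) to each core successor of $a$, using whichever of $Jx^*,Jy$ is larger on that dart. Path darts leaving $s'$ have nonnegative responses. Hence, at the price $\pi(w)+\lambda_{t+1}$, the expression inside the brackets of (3.2) is at least

$$Jx_a^*+\sum_{a'\in S(a)\cap K'}\Delta_{a'}^t-\mathbf 1[w=s'].\tag{6.2}$$

If $w$ is not on $C$, the last two terms vanish and $\Delta_a^{t+1}=0$. If $w$ is on $C$, the sum equals $J-t$ when $a\in C$, equals $-t$ when $\bar a\in C$, and equals $J-2t\ge1$ otherwise. In every case (6.2) is at least $Jx_a^*+\Delta_a^{t+1}$.

So the undamped update satisfies (6.1) at $t+1$. The old response also satisfies the new bound, because the price has increased and the right side has not. By Lemma 3.1, every damped update satisfies it.

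*Step 2: the first half of each path.* Fix one path, with arcs $e_1,\dots,e_{2L+1}$. Let $a_i$ be the backward dart of $e_i$, and put

$$\rho_i=\max\{0,\ \Lambda-c_{e_1}-\dots-c_{e_{i-1}}\}.$$

We claim that $Z_{a_i}^t(\rho_i)=0$ for all $t\le T_0$. This holds at $t=1$ by (3.1).

All core darts leaving $s'$ are successors of $a_1$. By the calculation in Step 1, the bracketed expression for $a_1$ at the price $\rho_1=\Lambda$ is at least $J-2t-1\ge0$. For $i>1$, the only successor of $a_i$ is $a_{i-1}$, and it is evaluated at $\rho_i+c_{e_{i-1}}\ge\rho_{i-1}$. So undamped updates preserve the claim, and by Lemma 3.1 damped updates do too.

The first $L$ arcs cost more than $\Lambda$. Hence

$$Z_{a_{L+1}}^t(0)=0\qquad\text{for }t\le T_0.\tag{6.3}$$

*Step 3: the second core.* Now let $x^*,y,C,\pi,\Delta$ refer to $K''$. The corresponding invariant is

$$Z_a^t\big(\pi(w)-\lambda_t\big)\le Jx_a^*-\Delta_{\bar a}^t.$$

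Its right side is at least $\min\{Jx_a^*,Jy_a\}$. It holds at $t=1$ because the price is negative.

For the inductive step, use Lemma 3.3(ii). Path darts leaving $s''$ have nonpositive responses, and the extra demand contributes $\mathbf 1[w=s'']$. At a node of $C$, the terms $-\Delta^t_{\bar a'}$ of the successors sum to $t$ when $a\in C$, to $-(J-t)$ when $\bar a\in C$, and to $2t-J\le-1$ otherwise. Adding $1$ gives at most $-\Delta_{\bar a}^{t+1}$ in each case. Nodes off $C$ and damping are handled as in Step 1.

The same calculation gives $Z_{\bar a_{2L+1}}^t(\lambda)=0$ for $\lambda<-\Lambda$. Induction as in Step 2 then gives

$$Z_{\bar a_i}^t(\lambda)=0\qquad\text{for }\lambda<\min\{0,\ -\Lambda+c_{e_{i+1}}+\dots+c_{e_{2L+1}}\}.$$

In particular,

$$Z_{\bar a_{L+1}}^t(\lambda)=0\qquad\text{for }\lambda<0\text{ and }t\le T_0.\tag{6.4}$$

*Step 4: the estimates.* Apply Lemma 3.2 to $a_{L+1}$, whose cost is $-c_{e_{L+1}}<0$. Take $\zeta=0$, $\lambda=0$ and $\lambda'=-c_{e_{L+1}}/2$. By (6.3) and (6.4), the estimate on the middle arc is zero for all $t\le T_0$. This holds on both paths, whereas a feasible flow sends a total of one unit across the two middle arcs. ∎

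### 6.2 Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* Take $q=\lceil\kappa_3^{-1}\ln(1/\eta)\rceil$ disjoint blocks, with

$$n_0=\lfloor n/(42q)\rfloor,\qquad h=\lfloor m/(4q)\rfloor.$$

A block has between $40n_0$ and $42n_0$ nodes, and between $2h$ and $2h+44n_0$ arcs. For large $n_*$, the union therefore has $n'\in[n/2,n]$ nodes and $m'\in[m/4,m]$ arcs. These numbers do not depend on $\phi$. The capacities are at most $Jn_0^2h$, and the condition for simplicity follows from Theorem 4.1.

An estimate is feasible only if it is feasible on every block, and the blocks have independent costs. So with probability at least $1-(1-\kappa_3)^q\ge1-\eta$, every damped run has

$$T\ge T_0+1>\frac{n_0^2h\phi}{4}=\Omega\Big(\frac{n^2m\phi}{\ln^3(1/\eta)}\Big).\tag{6.5}$$

(a) Set $\phi=1/(100\sigma)$. Let $c_e=U_e/\phi$ on core arcs and $c_e=(\phi-1+U_e)/\phi$ on path arcs, with $U_e$ uniform on $(0,1]$. For each fixed $\xi\in[0,\sigma]^E$, the costs $\phi(c+\xi)$ follow the continuous model. So (6.5) holds with probability at least $1-\eta$ over $U$. By Fubini's theorem, there is a value of $U$ for which it holds with probability at least $1-\eta$ over $\xi$.

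(b) Let $c_e=1$ on path arcs and $c_e=0$ on core arcs. Set $\phi=\lfloor4m'n'/\varepsilon\rfloor+1\ge mn/(2\varepsilon)$. By (2.3), the costs $\bar c/(4m')$ follow the discrete model with $M=4m'\ge8h$. Now apply (6.5). ∎

*Proof of Corollary 2.3.* Apply Theorem 2.2(b) with $\eta=\varepsilon/(2n^3m^2)$, and let $t_0$ be its lower bound. Then $\ln(1/\eta)=O(\ln n)$ and $\eta t_0\le1/2$. The first $t_0$ iterations of the procedure involve at most the first $t_0$ draws. By the union bound, with probability at least $1/2$ none of these draws admits a feasible estimate within $t_0$ iterations. ∎

## 7 Discussions

The path cost, the cycle length and the isolation loss in the analysis of [6] are simultaneously tight. The bound (1.1) and the iteration count of APRXMT can therefore be improved only by constant factors. We have made no attempt to optimize our constants, which are very small. Our bounds count iterations, and they do not determine the number of arithmetic operations that the approximation scheme needs.

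Two questions remain. Theorem 2.2 covers additive noise that is independent of the costs, as well as the rounding rule (2.3). It does not cover every rule that first reads the costs and then chooses correlated noise, and such a rule might do better. Also, our bound for damped BP uses two nearly tied cycles, so it does not give a tail of order $1/t$. It would be interesting to know whether damping makes the expected number of iterations finite under random costs, although it cannot bring the worst-case median below order $n^2m\phi$.
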